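# Sharp Wasserstein guarantees for AmbientFlow from finitely many incomplete, noisy measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

AmbientFlow learns a distribution of compressible objects from noisy measurements taken with one rank-deficient operator. Its recovery guarantee requires infinite data, an exactly specified model and exact optimization. In this work, all three requirements are removed for Gaussian noise, and the optimal order of the error is determined. Suppose that objects in $\mathbb R^n$ are $k$-sparse in an orthonormal basis up to a mean $\ell_1$ tail $\epsilon$, and that the operator is a restricted isometry of order $3K$, with $K\ge k$. Given $D$ measurements at noise level $\sigma$, every feasible model with objective gap $\Delta$ has Wasserstein error at most a universal constant times

$$
\min_{k\le j\le K}\left\{\frac{\epsilon}{\sqrt j}+\frac{\sigma\,j\log(en/j)}{\log(eK/j)\,\sqrt L}\right\},\qquad L=\log\frac1{\Delta+1/D},
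$$

under moment bounds and for $L$ above an explicit threshold. For every operator with an order-optimal number of rows, no estimator has a smaller order of error. The main tool is a Jackson-type approximation theorem governed by the sparsity level in place of the number of measurements.

## 1 Introduction

In computed imaging, measurements are usually much easier to collect than clean objects. This has motivated generative models that are trained on measurements alone, such as AmbientGAN (Bora et al., 2018) and Ambient Diffusion (Daras et al., 2023); see Tachella & Davies (2026) for a survey. When a single operator with a null space is used, the measurement distribution does not determine the object distribution, and a structural assumption is needed.

Kelkar et al. (2024) introduced AmbientFlow for this setting, with compressibility as the assumption. Their main theorem bounds the Wasserstein error of a model that reproduces the measurement distribution and its own posterior exactly. Since deconvolution is ill-posed, the theorem gives no information once either identity is slightly violated. Stability results for Gaussian deconvolution give a rate of $(\log D)^{-1/2}$ (Nguyen, 2013; Dedecker & Michel, 2013; Soloff et al., 2025). They concern a fixed dimension and no null space, so they do not show how the error depends on sparsity or undersampling.

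This work makes three contributions. First, Lipschitz functions are approximated near the measurements of sparse objects by bounded band-limited functions, at a rate that improves as the order of the restricted isometry grows. Second, a guarantee for AmbientFlow is derived that covers finite data, misspecification and inexact training. Third, a matching lower bound is proved. Together, these results show that undersampling carries a logarithmic price in distribution recovery that it does not carry in the recovery of a single object.

Section 2 recalls the method and its existing guarantee. Section 3 states the results, and Section 4 discusses related work and limitations. All proofs are in Appendix A.

## 2 Background

**The AmbientFlow objective.** An object $f\sim q_f$ in $\mathbb R^n$ is observed as $g=Hf+\mathbf n$, where $H\in\mathbb R^{m\times n}$ and the noise $\mathbf n\sim q_{\mathbf n}$ is independent of $f$. For an object distribution $p$, let $\psi_p$ be the resulting measurement distribution, and put $q_g=\psi_{q_f}$. Let $\mu$ be the empirical distribution of $D$ independent measurements, with $\mu=q_g$ when $D=\infty$.

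A *model* consists of an object distribution $p_\theta$ and an approximate posterior $p_\phi(\cdot\mid g)$. Write $\psi_\theta=\psi_{p_\theta}$. The exact posterior $p_\theta(\cdot\mid g)$ is assumed to have a density $w_g$ with respect to $p_\phi(\cdot\mid g)$. AmbientFlow maximizes

$$
\mathcal L_M(\theta,\phi)=\mathbb E_{g\sim\mu}\,\mathbb E_{f_1,\dots,f_M\overset{\rm iid}{\sim}p_\phi(\cdot\mid g)}\log\Big[\frac1M\sum_{i=1}^M\psi_\theta(g)\,w_g(f_i)\Big].
$$

For invertible networks, $\psi_\theta(g)w_g(f)$ is the computable ratio $p_\theta(f)q_{\mathbf n}(g-Hf)/p_\phi(f\mid g)$. No particular parametrization is assumed below.

**Compressible objects.** Let $|\cdot|$ be the Euclidean norm. Let $\Phi\in\mathbb R^{l\times n}$ have full column rank, with $\|\Phi^+\|_2\le1$, and let $\mathcal S_j=\{v:\|\Phi v\|_0\le j\}$. For $1\le k\le n$, define

$$
\tau(f)=\|\Phi f-\Phi\,\mathrm{proj}_{\mathcal S_k}(f)\|_1 .
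$$

A model is *feasible* if $\mathbb E_{g\sim\mu}\mathbb E_{f\sim p_\phi(\cdot\mid g)}\tau(f)\le\epsilon$.

**Definition 2.1** (Restricted isometry constant). The constant $\delta_s$ is the least $\delta$ for which $(1-\delta)|v|^2\le|Hv|^2\le(1+\delta)|v|^2$ on $\mathcal S_s$.

**The existing guarantee.** Theorem 3.2 of Kelkar et al. (2024) takes $D=\infty$. It assumes that $\delta_k+\delta_{2k}+\delta_{3k}<1$, that $\mathbb E_{q_f}\mathrm{dist}(f,\mathcal S_k)\le\epsilon'$, that the characteristic function $\chi_{\mathbf n}$ of the noise has full support, and that $q_f$ with its posterior is a feasible member of the model family. An exact maximizer then satisfies

$$
W_1(p_{\hat\theta},q_f)\le\Big(1+\frac{\|H\|_2}{\sqrt{1-\delta_{2k}}}\Big)(\epsilon+\epsilon').\tag{1}
$$

The original statement has $\delta_k$, but its proof uses the isometry on a difference of two $k$-sparse vectors.

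## 3 Approach

**Notation.** The symbols $C$ and $c$ denote positive universal constants that may change from line to line, $\iota=\sqrt{-1}$, and $\mathrm{TV}$ is the total variation distance. Two settings are considered.

- **(O)** $\Phi$ is orthogonal, and $\delta_{3K}\le2/3$ for an integer $K\in[k,n]$.
- **(G)** $\Phi$ is general, and $\delta_{2k}\le1/2$. Here $\Lambda\le\|H\|_2$ denotes the largest column norm of $H\Phi^+$.

The isometry condition behind (1) implies (G). For orthogonal $\Phi$ it also implies (O) with $K=k$, because splitting a vector into three blocks gives $\delta_{3k}\le2\delta_{2k}+\delta_k$.

For a bandwidth $T>0$, define

$$
J_j=\frac{j\log(en/j)}{\log(eK/j)},\qquad
\mathcal R(T)=\begin{cases}\displaystyle\min_{k\le j\le K}\Big\{\frac{\epsilon}{\sqrt j}+\frac{J_j}{T}\Big\}&\text{under (O)},\\[3mm]\displaystyle(1+\Lambda)\epsilon+\frac{k\log(el/k)}{T}&\text{under (G)}.\end{cases}
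$$

The distance $W_1$ compares expectations of Lipschitz functions, whereas noisy measurements give stable access to expectations of band-limited functions. The first result connects the two classes.

**Theorem 3.1.** *Let $Y\subset\mathbb R^m$ and $J$ be given in one of the following ways:*

*(a) $Y$ is a union of $N$ subspaces of dimension at most $s$, where $s\ge1$, and $J=s+\log N$;*

*(b) (O) holds, $1\le j\le K$, $Y=H\mathcal S_{2j}$ and $J=J_j$.*

*For every $1$-Lipschitz $u:\mathbb R^m\to[-B,B]$ and every $T>0$, there is an entire function $F$ on $\mathbb C^m$ such that, for all $y,w\in\mathbb R^m$,*

$$
|F(y+\iota w)|\le2Be^{T|w|},\tag{2}
$$

$$
|F(y)-u(y)|\le C\big(J/T+\mathrm{dist}(y,Y)\big).\tag{3}
$$

Both bounds hold on the whole space. This is needed because a flow has full support.

The next result treats exact matching under arbitrary noise.

**Theorem 3.2.** *Assume (O) or (G). Let $\mathbb E_p\tau\le\epsilon$, $\mathbb E_{q_f}\tau\le\epsilon$ and $\psi_p=q_g$. If $\chi_{\mathbf n}(\xi)\ne0$ for $|\xi|\le T$, then $W_1(p,q_f)\le C\mathcal R(T)$. If $\chi_{\mathbf n}$ has full support, then*

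$$
W_1(p,q_f)\le\frac{7\epsilon}{\sqrt K}\ \text{ under (O)},\qquad W_1(p,q_f)\le2(1+\sqrt2\Lambda)\epsilon\ \text{ under (G)}.
$$

The maximizer in (1) satisfies these hypotheses, since it matches $q_g$ and its own posterior. Under (O), $\|H\|_2^2\ge\|H\|_F^2/m\ge n/(3m)$. Hence (1) is improved by a factor of order at least $\sqrt{Kn/m}$.

From now on, let $\mathbf n\sim\mathcal N(0,\sigma^2I_m)$. Define the class of object distributions, the gap of a model, and a threshold by

$$
\mathcal Q(\epsilon,R)=\{q:\ \mathbb E_q\tau\le\epsilon,\ \mathbb E_q|f|^{2m}\le R^{2m}\},
$$

$$
\Delta=\big(\mathbb E_\mu\log q_g-\mathcal L_M(\theta,\phi)\big)_+,\qquad L_0=m\log\Big(2+\frac{(1+\|H\|_2)R}{\sigma\sqrt m}\Big)+\log M .
$$

The gap is the shortfall of the objective relative to the true distribution with its exact posterior. It accounts for both limited capacity and incomplete training. The main result is the following.

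**Theorem 3.3.** *Assume (O) or (G), and let $q_f\in\mathcal Q(\epsilon,R)$ and $1\le D\le\infty$. With probability at least $1-D^{-1/20}$, the following holds simultaneously for all feasible models with $\mathbb E_{p_\theta}|f|^2\le R^2$ and all $L\ge CL_0$. If $\Delta+1/D\le e^{-L}$, then*

$$
W_1(p_\theta,q_f)\le C\,\mathcal R\big(\sqrt L/\sigma\big).
$$

Condition (O) forces $m\ge cK\log(en/K)$. For every undersampled operator that attains this order, the bound is sharp.

**Theorem 3.4.** *Assume (O), $m<n$, $m\le AK\log(en/K)$ for some $A\ge1$, and $R\ge\epsilon/\sqrt K+\sigma\sqrt m$. For every $L\ge m$, there are $q_0,q_1\in\mathcal Q(\epsilon,R)$ with*

$$
\mathrm{TV}(\psi_{q_0},\psi_{q_1})\le\tfrac14e^{-L},\qquad W_1(q_0,q_1)\ge c_A\,\mathcal R\big(\sqrt L/\sigma\big),
$$

*where $c_A>0$ depends only on $A$.*

**Corollary 3.1.** *In the setting of Theorem 3.4, let $CL_0\le\log D<\infty$, and put $r_D=\mathcal R(\sqrt{\log D}/\sigma)$.*

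1. *Every estimator has error at least $c_Ar_D$, with probability at least $3/8$, for some $q_f\in\mathcal Q(\epsilon,R)$.*
2. *Let the model family contain $q_f\in\mathcal Q(\epsilon,R)$ with its posterior. Maximize $\mathcal L_M$ to within $1/D$, with tolerance $\epsilon+\sigma/\sqrt{\log D}$ and the constraint $\mathbb E_{p_\theta}|f|^2\le R^2$. The error is at most $Cr_D$ with probability at least $1-2D^{-1/20}$.*

*The dependence on the gap is also sharp. For $D=\infty$ and $L\ge m$, some $q_f\in\mathcal Q(\epsilon,R)$ admits a feasible model with $\mathbb E_{p_\theta}|f|^2\le R^2$, $\Delta\le e^{-L}$ and error at least $c_A\mathcal R(\sqrt L/\sigma)$.*

As an example, let $H$ have independent $\mathcal N(0,1/m)$ entries, with $Ck\log(en/k)\le m<n$. With high probability, (O) holds with $K\asymp m/\log(en/m)$, and $A$ is universal (Foucart & Rauhut, 2013, Chapter 9). Since $J_j$ increases with $j$, the minimax error for exactly sparse objects has order

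$$
\frac{\sigma k}{\sqrt{\log D}}\cdot\frac{\log(en/k)}{\log(eK/k)} .
$$

The second factor has order $\log(en/k)$ when $m\asymp k\log(en/k)$. It is bounded once $m/k$ exceeds a fixed positive power of $n/k$. By contrast, the minimax error for a single sparse object has the same order $\sigma\sqrt{k\log(en/k)}$ throughout this range (Raskutti et al., 2011).

## 4 Discussion and conclusion

The guarantee for AmbientFlow has been extended to finite data and imperfect models. For orthogonal transforms and order-optimal operators, its joint dependence on $D$, $\Delta$, $\epsilon$, $\sigma$, $k$, $m$ and $n$ is optimal in the stated range.

Several recent results address neighbouring questions. Pham et al. (2026) obtain sparsity-dependent Wasserstein rates for Gaussian mixtures, with $H=I$ and a bounded number of atoms. Nguyen et al. (2026) prove sharp Orlicz–Wasserstein inverse bounds for infinite mixtures, with $H=I$ and fixed dimension. The analysis of DiffEM (Hosseintabar et al., 2025) passes from measurement error to object error by assuming an identifiability inequality. Here, an inequality of that kind is proved in $W_1$, for a nonparametric class and in the presence of a null space.

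The multivariate Jackson theorem has an error linear in the ambient dimension (Newman & Shapiro, 1964; Musco et al., 2024). In measurement space this gives $m/T$, which has the right order when $m\asymp k\log(en/k)$ but deteriorates as rows are added. The bound in Theorem 3.1 improves instead.

Several ideas in the proofs come from earlier work. Approximating a function by the expected output of an estimator goes back to Bernstein, and Drucker & de Wolf (2011) used it to prove the univariate Jackson theorem. The coarse-to-fine schedule is modelled on phase estimation (Kimmel et al., 2015; Haah et al., 2023). The majority rule is that of Nemirovski & Yudin (1983), and the greedy step resembles stagewise matching pursuit (Donoho et al., 2012). The full-support part of Theorem 3.2 needs only a standard compressed sensing estimate (Candès et al., 2006). The lower bound combines high-frequency perturbations (Fan, 1991) with dimension counting (Lorentz, 1960).

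The results have limitations. The constants are large, and the sample size must be exponential in $L_0$. A sample size exponential in $k\log(en/k)$ is necessary even for clean data, as the final remark of the appendix shows, but the range between these thresholds is not settled. The hard distributions have unbounded support, and faster rates may hold on smaller classes. No optimality is claimed under (G). Finally, the analysis concerns the constrained objective, and does not cover the reweighted likelihood used in the experiments of Kelkar et al. (2024).

## A Theoretical analysis for Section 3

**Notation.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$, let $Z\sim\mathcal N(0,I_m)$, and let $P_V$ be the orthogonal projection onto a subspace $V$. Nearest points are chosen by a fixed Borel rule. Under (O), coordinates are changed so that $\Phi=I$. Put $\kappa=10^{-4}$. By Kantorovich–Rubinstein duality, $W_1(p,q)$ is the supremum of $\mathbb E_pu-\mathbb E_qu$ over bounded $1$-Lipschitz functions $u$.

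### A.1 Proof of Theorem 3.1

The function $F$ will be close to the expected value of $u$ at a random estimate of $y$. An estimate of constant accuracy is constructed first, with outcome probabilities that are nearly polynomials of degree $O(J)$. It is then applied at successively finer scales.

A *sampler* is a finite family $Q=(Q_\omega)$ of entire functions on $\mathbb C^m$ such that $Q(x)$ is a probability vector for each real $x$. It has *cost* at most $a$ if

$$
\sum_\omega|Q_\omega(\lambda x)|\le e^a\qquad(x\in\mathbb B,\ \lambda\in\mathbb C,\ |\lambda|\le2).
$$

Merging outcomes, or applying an orthogonal projection to the input, does not increase the cost. If a second sampler is chosen according to the outcome of a first, the cost bounds add.

Any finite-valued Borel function of $x+Z/\sqrt a$ is a sampler of cost at most $2a$. Indeed, its probabilities have the form $\mathbb E[\mathbf 1_{E_\omega}(Z)\exp(\sqrt aZ^\top x-ax^\top x/2)]$ for a partition $(E_\omega)$, and

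$$
\mathbb E\big|\exp(\lambda\sqrt aZ^\top x-\lambda^2a|x|^2/2)\big|=\exp\big(a|x|^2(\operatorname{Im}\lambda)^2/2\big).
$$

**Lemma A.1.** *There is a sampler of cost at most $CJ$, with outcomes $\hat x\in\mathbb B$, such that $\mathbb P(|\hat x-x|>1/100)\le1/10$ whenever $x\in\mathbb B$ and $\mathrm{dist}(x,Y-Y)\le\kappa$.*

*Proof.* In each case, an estimate $\tilde x$ with $\mathbb E|\tilde x-x|\le4\kappa$ is constructed. Projecting it onto $\mathbb B$ and rounding to a finite $\kappa$-net of $\mathbb B$ gives $\hat x$. Markov's inequality then gives the probability bound.

*Case (a).* Let $x'$ and $\tilde x$ be nearest points of $Y-Y$ to $x$ and to $x+Z/\sqrt a$, respectively. Minimality gives

$$
|\tilde x-x'|^2\le2\langle x-x'+Z/\sqrt a,\ \tilde x-x'\rangle .
$$

The vector $\tilde x-x'$ lies in one of at most $N^4$ fixed subspaces $V$ of dimension at most $4s$. Thus $|\tilde x-x|\le3\kappa+2\max_V|P_VZ|/\sqrt a$. By Gaussian concentration,

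$$
\mathbb E\max_V|P_VZ|\le2\sqrt s+\sqrt{8\log N}\le4\sqrt J .
$$

Take $a=64J/\kappa^2$.

*Case (b).* Put $\beta=16/\kappa^4$ and $C_1=(8e^2\beta)^2$. The set $Y$ is a union of at most $\binom nj^2$ subspaces of dimension at most $2j$. If $K\le C_1j$, case (a) therefore gives cost $Cj\log(en/j)\le CJ_j$. Assume $K>C_1j$, and set

$$
r=\Big\lceil\frac{2\log(n/j)}{\log(K/j)}\Big\rceil,\qquad
\pi(t)=e^{-rt}\sum_{i\ge r}\frac{(rt)^i}{i!}=\frac1{(r-1)!}\int_0^{rt}s^{r-1}e^{-s}\,ds .
$$

Then $rj\le6J_j$. For $t\ge0$, $\pi(t)$ is the probability that a Poisson variable of mean $rt$ is at least $r$. Markov's inequality gives $\pi(t)\le t$, and Chebyshev's gives $\pi(t)\ge1/2$ for $t\ge2$. For complex $t$, the series and the integral give, respectively,

$$
|\pi(t)|+|1-\pi(t)|\le e^{2r|t|},\qquad|\pi(t)|\le\big(e|t|e^{|t|}\big)^r.\tag{4}
$$

Define a *selection sampler* as follows. On input $x$, put $z=H^\top x$, and include each index $i$ in a set $I$ independently with probability $\pi(\beta jz_i^2)$.

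For $x\in\mathbb B$, condition (O) shows that the $K$ largest values of $z_i^2$ sum to at most $2$. Each other value is at most $2/K$. For each such remaining index and $|\lambda|\le2$, (4) gives

$$
|\pi(\beta j\lambda^2z_i^2)|\le(8e^2\beta j/K)^r\le(j/K)^{r/2}\le j/n .
$$

Use the first bound in (4) for the $K$ largest values. It follows that

$$
\prod_{i=1}^n\big(|\pi(\beta j\lambda^2z_i^2)|+|1-\pi(\beta j\lambda^2z_i^2)|\big)\le e^{16\beta rj+2j}.
$$

The selection sampler thus has cost at most $CJ_j$. The same split shows that the expected size of $I$ is at most $(2\beta+1)j$.

Now start from $V_0=\{0\}$. At step $t$, run the selection sampler on $x_t=x-P_{V_t}x$, and let $V_{t+1}$ be the span of $V_t$ and the selected columns of $H$.

By assumption, $|x-Hv|\le\kappa$ for some $v$ whose support $S$ has at most $4j$ elements. By (O), $|v|\le2$. With $z=H^\top x_t$,

$$
|x_t|^2=\langle x_t,x\rangle\le2|z_S|+\kappa|x_t| .
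$$

Suppose that $|x_t|\ge2\kappa$. Then $|z_S|^2\ge\kappa^4$. Indices in $S$ with $\beta jz_i^2<2$ contribute at most $8/\beta=\kappa^4/2$, and every other index in $S$ is selected with probability at least $1/2$. Hence $\mathbb E[|z_{I\cap S}|^2\mid V_t]\ge\kappa^4/4$. Since $z_{I\cap S}=H_{I\cap S}^\top P_{V_{t+1}}x_t$,

$$
|x_t|^2-|x_{t+1}|^2=|P_{V_{t+1}}x_t|^2\ge\tfrac12|z_{I\cap S}|^2 .
$$

Consequently, $\mathbb E|x_t|^2-\mathbb E|x_{t+1}|^2\ge(\kappa^4/8)\,\mathbb P(|x_t|\ge2\kappa)$.

The norms $|x_t|$ are nonincreasing and at most $1$. After $t_*=8/\kappa^5$ steps, therefore, $\mathbb P(|x_{t_*}|\ge2\kappa)\le\kappa$, so $\mathbb E|x_{t_*}|\le3\kappa$. Also $\mathbb E\dim V_{t_*}\le t_*(2\beta+1)j$. Take

$$
\tilde x=P_{V_{t_*}}(x+Z/\sqrt a),\qquad a=t_*(2\beta+1)j/\kappa^2,
$$

with an independent $Z$. Then $\mathbb E|\tilde x-x|\le4\kappa$. The total cost is at most $CJ_j$, because $t_*$ is a constant and $j\le J_j$. ∎

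*Proof of Theorem 3.1.*

*Step 1: amplification and truncation.* For $\ell\ge1$, let $Q^\ell$ run the sampler of Lemma A.1 independently $4\ell$ times. It returns the first outcome that is within $2/100$ of more than half of the outcomes, or $0$ if there is none. On the inputs covered by the lemma, its error exceeds $3/100$ with probability at most $2^{4\ell}10^{-2\ell}\le4^{-\ell}$. Its cost is at most $C_2\ell J$ for a universal $C_2$.

Let $d=\lceil2C_2J+2\rceil$, and let $\tilde Q^\ell$ be the Taylor polynomial of $Q^\ell$ at $0$ of total degree $d\ell$. By Cauchy's formula on $|\lambda|=2$, the homogeneous part of degree $i$ has $\ell_1$ norm at most $e^{C_2\ell J}2^{-i}$ on $\mathbb B$. Hence

$$
\|\tilde Q^\ell(x)-Q^\ell(x)\|_1\le4^{-\ell}\quad(x\in\mathbb B),\qquad\sum_\omega\tilde Q^\ell_\omega\equiv1.\tag{5}
$$

*Step 2: refinement across scales.* Define the entire map

$$
\Theta(z)=z\sum_{i\ge0}\frac{(-z^\top z)^i}{(2i+1)!}.
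$$

For real $z$, $\Theta(z)=z\sin|z|/|z|\in\mathbb B$. Moreover, $|\Theta(z)-z|\le1/6$ on $\mathbb B$, and $|\Theta(z)|\le e^{|z|}$ on $\mathbb C^m$.

Put $h=2d/T\le CJ/T$ and $\rho_\ell=2^\ell h$, and fix a top level $\bar\ell$. Given $y\in\mathbb R^m$, start from $y_{\bar\ell}=0$. For $\ell=\bar\ell,\dots,1$, set

$$
\hat x\sim Q^\ell\big(\Theta((y-y_\ell)/\rho_\ell)\big),\qquad y_{\ell-1}=\mathrm{proj}_Y(y_\ell+\rho_\ell\hat x).
$$

Since $y_\ell\in Y$, every path satisfies $|y_{\ell-1}-y_\ell|\le2\rho_\ell$, and so

$$
|y_0-y_\ell|\le4\rho_\ell.\tag{6}
$$

Suppose that $|y-y_\ell|\le\rho_\ell$ and $\mathrm{dist}(y,Y)\le\kappa\rho_\ell$. The input to $Q^\ell$ is then within $\kappa$ of the cone $Y-Y$. With probability at least $1-4^{-\ell}$,

$$
|y_\ell+\rho_\ell\hat x-y|\le\big(\tfrac16+\tfrac3{100}\big)\rho_\ell\le\tfrac15\rho_\ell,
$$

and in that event $|y_{\ell-1}-y|\le(2/5+\kappa)\rho_\ell\le\rho_{\ell-1}$.

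Let $|y|\le\rho_{\bar\ell}$, and let $\ell_0$ be the least index with $|y-y_{\ell_0}|\le\rho_{\ell_0}$. The preceding argument gives $\mathbb P(\ell_0=\ell)\le4^{-\ell}$ whenever $\rho_\ell\ge\mathrm{dist}(y,Y)/\kappa$. By (6), $|y-y_0|\le5\rho_{\ell_0}$. Therefore

$$
\mathbb E|y-y_0|\le10h+5\,\mathrm{dist}(y,Y)/\kappa.\tag{7}
$$

*Step 3: the approximant.* There are finitely many paths of outcomes, and the points $y_\ell$ along a given path do not depend on $y$. Define $F_{\bar\ell}(y)$ by writing $\mathbb Eu(y_0)$ as a sum over paths and replacing each $Q^\ell$ with $\tilde Q^\ell$. By (5), $|F_{\bar\ell}|\le B\prod_\ell(1+4^{-\ell})\le2B$ on $\mathbb R^m$.

Make these replacements one level at a time, starting at the top. At level $\ell$, the weights of the higher levels have total absolute mass at most $2$. The difference $\tilde Q^\ell-Q^\ell$ sums to zero, so $u(y_0)$ can be replaced by $u(y_0)-u(y_\ell)$. By (5) and (6), the change is at most $2\cdot4^{-\ell}\cdot4\rho_\ell$. The total change is at most $8h$. Together with (7), this proves (3) for $F_{\bar\ell}$ on $|y|\le\rho_{\bar\ell}$.

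The function $F_{\bar\ell}$ is entire. Since $\sum_\ell d\ell/\rho_\ell\le2d/h=T$, the growth bound on $\Theta$ shows that $F_{\bar\ell}(z)e^{-T|z|}$ is bounded. By the Phragmén–Lindelöf principle, an entire function of one variable that has exponential type at most $t$ and is bounded by $b$ on $\mathbb R$ is bounded by $be^{t|\operatorname{Im}\lambda|}$ (Boas, 1954, Theorem 6.2.4). Applying this to $\lambda\mapsto F_{\bar\ell}(y+\lambda w)$ gives (2).

Finally, (2) is uniform in $\bar\ell$. By Montel's theorem, a subsequence converges locally uniformly as $\bar\ell\to\infty$. Its limit satisfies (2) and (3) everywhere. ∎

### A.2 Proof of Theorem 3.2

The following lemma transfers test functions from objects to measurements. Put $\gamma=(1+\sqrt5)/\sqrt K$ under (O), and $\gamma=1+\sqrt2\Lambda$ under (G).

**Lemma A.2.** *Let $u:\mathbb R^n\to[-B,B]$ be $1$-Lipschitz.*

1. *There is a $2$-Lipschitz $\tilde u:\mathbb R^m\to[-B,B]$ with $|u(f)-\tilde u(Hf)|\le\gamma\tau(f)$ for all $f$.*
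2. *For each $T>0$, there is an entire $F$ satisfying (2) such that $\mathbb E_p|u(f)-F(Hf)|\le C\mathcal R(T)$ whenever $\mathbb E_p\tau\le\epsilon$.*

*Proof.* It is first shown that

$$
|f-f'|\le2|Hf-Hf'|+\gamma\big(\tau(f)+\tau(f')\big).\tag{8}
$$

Assume (O). Sort the entries of a vector by magnitude, remove the largest $s+j$, and divide the rest into consecutive blocks of size $j$. The Euclidean norm of each block is at most $j^{-1/2}$ times the $\ell_1$ norm of the preceding $j$ entries. These norms therefore sum to at most $j^{-1/2}$ times the $\ell_1$ tail after $s$ entries.

Apply this to $v=f-f'$ with $s=2K$ and $j=K$. The block norms sum to at most $t=(\tau(f)+\tau(f'))/\sqrt K$. Hence $|v|\le\sqrt3\,(|Hv|+\sqrt{5/3}\,t)+t$, which gives (8). Applying the same estimate to $f$ with $s=j\in[k,K]$ gives

$$
\mathrm{dist}(Hf,H\mathcal S_{2j})\le2\tau(f)/\sqrt j.\tag{9}
$$

Under (G), the residual $v=f-\mathrm{proj}_{\mathcal S_k}(f)$ equals $\Phi^+\Phi v$. Thus $|v|\le\tau(f)$ and $|Hv|\le\Lambda\tau(f)$. Applying $\delta_{2k}\le1/2$ to the two projections gives (8). Also $\mathrm{dist}(Hf,H\mathcal S_k)\le\Lambda\tau(f)$.

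Now define

$$
\tilde u(y)=\min\Big\{B,\ \inf_{f'}\big[u(f')+\gamma\tau(f')+2|y-Hf'|\big]\Big\}.
$$

Choosing $f'=f$ gives $\tilde u(Hf)\le u(f)+\gamma\tau(f)$, and (8) gives $\tilde u(Hf)\ge u(f)-\gamma\tau(f)$. This proves part 1.

For part 2, apply Theorem 3.1 to $\tilde u/2$ and double the result. Under (O), use case (b) and (9), with the minimizing $j$ in $\mathcal R(T)$. Under (G), use case (a), since $H\mathcal S_k$ is a union of at most $\binom lk$ subspaces of dimension at most $k$. ∎

*Proof of Theorem 3.2.* Let $\nu$ be the image of $p-q_f$ under $H$. Its characteristic function vanishes wherever $\chi_{\mathbf n}\ne0$. If $\chi_{\mathbf n}$ has full support, continuity gives $\nu=0$. Part 1 of Lemma A.2 then gives $W_1(p,q_f)\le2\gamma\epsilon$.

In the other case, $\hat\nu$ vanishes on a neighbourhood of the closed ball of radius $T$. Take $F$ from part 2. By (2) and the Paley–Wiener–Schwartz theorem, its spectrum lies in that ball. Choose an even Schwartz function $b$ whose Fourier transform equals $1$ near the ball and is supported where $\hat\nu=0$. Then $F=F*b$ and $b*\nu=0$, so $\int F\,d\nu=0$. Hence $|\mathbb E_pu-\mathbb E_{q_f}u|\le C\mathcal R(T)$. ∎

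### A.3 Proof of Theorem 3.3

Two intermediate results are needed. The first converts likelihood into measurement error. The second transfers the constraint, which involves only the approximate posterior, to $p_\theta$. Put

$$
a_p(g)=\mathbb E_{f\sim p}\,e^{-|g-Hf|^2/(2\sigma^2)}\in(0,1],\qquad a=a_{q_f},
$$

$$
\Omega=\mathbb E_{q_g}a^{-1/2}\ge1,\qquad\mathcal E(p)=\mathbb E_\mu\log(a_p/a),\qquad\eta=6\Omega D^{-1/20}.
$$

**Lemma A.3.** *If $q_f\in\mathcal Q(\epsilon,R)$, then $\log\Omega\le CL_0$. With probability at least $1-D^{-1/20}$, every distribution $p$ satisfies*

$$
\mathcal E(p)+\frac{\mathrm{TV}(\psi_p,q_g)^5}{4\Omega^4}\le\eta.\tag{10}
$$

*Proof.* For $b=\|H\|_2R+\sigma\sqrt{3m}$, Minkowski's inequality gives $\mathbb E_{q_g}(1+|g|^2/b^2)^m\le2^m$. By Cauchy–Schwarz,

$$
\Omega^2=\frac{(\int\sqrt{q_g})^2}{(2\pi\sigma^2)^{m/2}}\le\frac{2^m}{(2\pi\sigma^2)^{m/2}}\int\Big(1+\frac{|g|^2}{b^2}\Big)^{-m}dg\le\Big(\frac{Cb}{\sigma\sqrt m}\Big)^m,
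$$

since the last integral equals $b^m\pi^{m/2}\Gamma(m/2)/\Gamma(m)$. This proves the first claim.

Write $x=a_p/a=\psi_p/q_g$. Since $(1-x)_+\le|a_p-a|^{2/5}a^{-2/5}$, Hölder's inequality gives

$$
\mathrm{TV}(\psi_p,q_g)^5\le\Omega^4\,\mathbb E_{q_g}(a_p-a)^2.\tag{11}
$$

Moreover, $\log x\le x-1-(\sqrt x-1)^2\le x-1-(a_p-a)^2/4$. Integrating proves (10) for $D=\infty$.

For finite $D$, let $t=D^{-2/5}$ and $G=\{a\ge t\}$. Outside $G$, use $\log x\le\log(1/a)\le4a^{-1/4}-4$. Then, everywhere,

$$
\log x+\tfrac14(a_p-a)^2\le\mathbf 1_Gx-1+4t^{1/4}a^{-1/2}.
$$

Since $\mathbb E_{q_g}\mathbf 1_Gx\le1$,

$$
\mathcal E(p)+\tfrac14\mathbb E_{q_g}(a_p-a)^2\le\Big|\int\mathbf 1_Gx\,d(\mu-q_g)\Big|+\tfrac14\Big|\int(a_p-a)^2d(\mu-q_g)\Big|+4t^{1/4}\mathbb E_\mu a^{-1/2}.
$$

The Gaussian kernel can be written as $\langle\xi(g),\xi(y)\rangle$ for unit vectors in a Hilbert space. Thus $a_p(g)=\langle\xi(g),e_p\rangle$ with $\|e_p\|\le1$. Uniformly in $p$, the first two terms on the right are at most

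$$
\Big\|\int\mathbf 1_G\,a^{-1}\xi\,d(\mu-q_g)\Big\|\qquad\text{and}\qquad\Big\|\int\xi\otimes\xi\,d(\mu-q_g)\Big\| .
$$

By independence, these have means at most $1/(t\sqrt D)$ and $1/\sqrt D$. The right side is therefore bounded by a single nonnegative random variable of mean at most $6\Omega D^{-1/10}$. Markov's inequality and (11) complete the proof. ∎

The next proof uses the joint-distribution form of the importance-weighted bound (Domke & Sheldon, 2018) and the EM inequality (Csiszár & Tusnády, 1984).

**Lemma A.4.** *Suppose that (10) holds for all $p$, and let $\bar p=\mathbb E_{g\sim\mu}\,p_\phi(\cdot\mid g)$. Then*

$$
\mathrm{TV}(\psi_\theta,q_g)^5\le4\Omega^4(\Delta+\eta),\qquad\mathrm{TV}(p_\theta,\bar p)\le2M\sqrt{\Delta+\eta}.
$$

*Proof.* Let $P$ be the law of $(g,f_1,\dots,f_M)$ in the objective, and let $\bar w=M^{-1}\sum_iw_g(f_i)$. Then $\bar wP$ is a probability measure, and

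$$
-\Delta\le\mathcal L_M-\mathbb E_\mu\log q_g=\mathcal E(p_\theta)-D_{\rm KL}(P\,\|\,\bar wP).
$$

With (10), this gives the first claim and $D_{\rm KL}(P\|\bar wP)\le\Delta+\eta$.

Let $p'=\mathbb E_{g\sim\mu}\,p_\theta(\cdot\mid g)$. The law of $f_1$ is $\bar p$ under $P$, and $p'/M+(1-1/M)\bar p$ under $\bar wP$. Pinsker's inequality yields $\mathrm{TV}(p',\bar p)\le M\sqrt{\Delta+\eta}$.

Next, put $\varrho=dp'/dp_\theta$. Then $\psi_{p'}(g)/\psi_\theta(g)=\mathbb E_{p_\theta(\cdot\mid g)}\varrho$. By Jensen's inequality, and by (10) applied to $p'$,

$$
D_{\rm KL}(p'\|p_\theta)\le\mathcal E(p')-\mathcal E(p_\theta)\le\eta+\Delta .
$$

A second use of Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 3.3.* Work on the event of Lemma A.3. The hypotheses give $\Delta+\eta\le7\Omega e^{-L/20}$. For $L\ge CL_0$, Lemma A.4 implies

$$
\mathrm{TV}(\psi_\theta,q_g)+\mathrm{TV}(p_\theta,\bar p)\le e^{-L/200}.
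$$

In particular, $\mathrm{TV}(\psi_{\bar p},q_g)\le e^{-L/200}$. Feasibility means that $\mathbb E_{\bar p}\tau\le\epsilon$.

Let $u$ be $1$-Lipschitz with $u(0)=0$, and let $u_B$ be $u$ clipped to $[-B,B]$. Then $|u(f)-u_B(f)|\le|f|^2/(4B)$. Take $F$ from Lemma A.2 for $u_B$ and $T=\sqrt L/(20\sigma)$, and define $U(g)=\mathbb EF(g+\iota\sigma Z)$. By (2) and Gaussian concentration,

$$
\|U\|_\infty\le2B\,\mathbb Ee^{\sigma T|Z|}\le2Be^{\sigma T\sqrt m+\sigma^2T^2/2}\le2Be^{m/2+L/400}.
$$

The law of $\mathbf n+\iota\sigma Z$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $\mathbb EU(y+\mathbf n)=F(y)$. Consequently,

$$
|\mathbb E_{\bar p}F(Hf)-\mathbb E_{q_f}F(Hf)|\le2\|U\|_\infty\mathrm{TV}(\psi_{\bar p},q_g)\le4Be^{m/2-L/400}.
$$

Passing from $\bar p$ to $p_\theta$ changes the mean of $u_B$ by at most $2Be^{-L/200}$. Collecting the errors gives

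$$
W_1(p_\theta,q_f)\le C\mathcal R(T)+6Be^{m/2-L/400}+\frac{R^2}{2B}.
$$

Choose $B=Re^{L/800}$. The last two terms sum to at most $7Re^{m/2-L/800}$. Since $m+\log(R/\sigma)\le CL_0$, this is at most $\sigma/\sqrt L$ once $L/L_0$ exceeds a universal constant. Finally, $\sigma/\sqrt L\le\mathcal R(\sqrt L/\sigma)$ and $\mathcal R(T)\le20\mathcal R(\sqrt L/\sigma)$. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.1

There are more well-separated sparse vectors than linearly independent low-degree polynomials in $m$ variables. Some signed combination of these vectors is therefore invisible to all such polynomials. A small correction along each direction then makes it invisible at all low frequencies.

Two published facts are used (Foucart & Rauhut, 2013, Lemma 10.12 and Theorem 10.5). The second is due to Garnaev and Gluskin.

- For $j<n$, there are at least $(n/(4j))^{j/2}$ subsets of $\{1,\dots,n\}$ of size $j$ whose pairwise intersections have size less than $j/2$.
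- For $m<n$, the kernel of every $m\times n$ matrix contains a vector $v\ne0$ with $|v|\ge c\min\{1,\sqrt{\log(en/m)/m}\}\,\|v\|_1$.

*Proof of Theorem 3.4.* By scaling, assume $\sigma=1$. Fix $j\in[k,K]$.

*Step 1: cancellation of low degrees.* There is a $1/2$-separated set $\mathcal V$ of $N$ vectors in the unit ball of $\mathcal S_j$, with $\log N\ge cj\log(en/j)$. For $j\le n/16$, take normalized indicators of the subsets above. Otherwise, take a maximal separated set in the unit ball of $\mathbb R^j$, which has at least $2^j$ elements. By (O) and a volume comparison in $\mathbb R^m$, $N\le10^m$. Thus

$$
J_j\le j\log(en/j)\le Cm.\tag{12}
$$

The assumption on $m$ gives $m/J_j\le A(K/j)^2$. For $0<\alpha\le1$ and $d=\lfloor\alpha J_j\rfloor$,

$$
\log\binom{m+d}{d}\le\alpha J_j\log\Big(e+\frac{em}{\alpha J_j}\Big)\le\alpha\Big(2+\log\frac{2eA}{\alpha}\Big)\,j\log(en/j).
$$

Fix $\alpha=\alpha(A)$ so that the right side is less than $\log N$. There are then real weights $\lambda_v$ with $\sum_v|\lambda_v|=1$ and

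$$
\sum_{v\in\mathcal V}\lambda_vP(Hv)=0\quad\text{for every polynomial }P\text{ of degree at most }d.\tag{13}
$$

*Step 2: a one-dimensional correction.* With $\operatorname{sinc}t=\sin t/t$, let

$$
b(t)=\frac3\pi\operatorname{sinc}(3t)\operatorname{sinc}^3(t/3)\operatorname{sinc}^{2m}\big(t/(2m)\big).
$$

Its Fourier transform is $\mathbf 1_{[-3,3]}$ convolved with a probability density on $[-2,2]$. Thus $0\le\hat b\le1$, and $\hat b=1$ on $[-1,1]$. The formula $\operatorname{sinc}t=\int_0^1\cos(st)\,ds$ shows that every derivative of $\operatorname{sinc}$ is bounded by $\min\{1,2/|t|\}$. By Leibniz's rule,

$$
|b^{(i)}(t)|\le C5^i(1+|t|)^{-4}\min\{1,(4m/|t|)^{2m}\}\qquad(i\ge0).
$$

In particular, $|\hat b'|\le C$.

For $\rho>0$ and a small universal $c_0$, put $T=c_0(d+1)/\rho$ and

$$
\zeta(t)=\sum_{i>d}\frac{(-\rho T)^i}{i!}\,Tb^{(i)}(Tt),\qquad E_d(s)=\sum_{i>d}\frac{(-\iota s)^i}{i!}.
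$$

Then $\hat\zeta(s)=E_d(\rho s)\hat b(s/T)$. Since $\sum_{i>d}(5\rho T)^i/i!\le\sum_{i\ge1}(5ec_0)^i$, the constant $c_0$ can be fixed so that

$$
\int|\zeta|\le\tfrac12,\qquad\int|t|\,|\zeta|\le\frac1T\le\frac{\rho}{c_0},\qquad\int t^{2m}|\zeta|\le\Big(\frac{4m}{T}\Big)^{2m}.\tag{14}
$$

*Step 3: the two distributions.* Define a signed measure $\nu$ on $\mathcal S_j$ by

$$
\int u\,d\nu=\sum_{v\in\mathcal V}\lambda_v\Big[u(\rho v)-\int u(tv)\zeta(t)\,dt\Big].
$$

By (13) and (14), its positive and negative parts have equal mass, at most $3/4$. Complete each part to a probability measure by adding mass at $0$. This gives $q_0,q_1$ with $q_0-q_1=\nu$.

The function $u(f)=\sum_v\operatorname{sign}(\lambda_v)(\rho/4-|f-\rho v|)_+$ is $1$-Lipschitz and bounded by $\rho/4$, because the open balls involved are disjoint. Hence

$$
W_1(q_0,q_1)\ge\rho/8.\tag{15}
$$

*Step 4: indistinguishability.* For $\xi\in\mathbb R^m$, write $s_v=\langle\xi,Hv\rangle$. By (13), the Fourier transform of $\psi_{q_0}-\psi_{q_1}$ is

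$$
\sum_v\lambda_v\,\hat\omega(s_v)\,e^{-|\xi|^2/2+s_v^2/4},\qquad\text{where }\ \hat\omega(s)=E_d(\rho s)\big(1-\hat b(s/T)\big)e^{-s^2/4}.
$$

The factor $\hat\omega(s_v)$ is the transform of the image of $\omega(t)\,dt$ under $t\mapsto tHv$. The last factor in the sum is the transform of a Gaussian probability measure, since $|Hv|^2\le2$. Therefore $\mathrm{TV}(\psi_{q_0},\psi_{q_1})\le\|\omega\|_{L^1(\mathbb R)}$.

Suppose that

$$
\rho\le c_1(d+1)/\sqrt L\tag{16}
$$

for a sufficiently small universal $c_1$. Then $T\ge(c_0/c_1)\sqrt L\ge1$. By (12) and $L\ge m$, also $\rho\le T/8$. The function $\hat\omega$ vanishes on $[-T,T]$. Elsewhere, $|E_d(\rho s)|$ and $|E_d'(\rho s)|$ are at most $e^{s^2/8}$, so $|\hat\omega(s)|+|\hat\omega'(s)|\le C|s|e^{-s^2/8}$. By Cauchy–Schwarz and Plancherel's theorem,

$$
\|\omega\|_1\le C(\|\hat\omega\|_2+\|\hat\omega'\|_2)\le Ce^{-T^2/16}\le\tfrac14e^{-L}.
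$$

*Step 5: membership in the class.* By (12), (14) and (16), both distributions satisfy

$$
(\mathbb E|f|^{2m})^{1/(2m)}\le\rho+4m/T\le\sqrt m\le R
$$

when $c_1$ is small. If $j=k$, then $\mathbb E\tau=0$. In general, $\mathbb E\tau\le\sqrt j\,\mathbb E|f|\le(1+1/c_0)\sqrt j\rho$, which is at most $\epsilon$ if $\rho\le c_1\epsilon/\sqrt j$.

*Step 6: choice of $j$.* Let $j$ be the least integer in $[k,K]$ with $\epsilon/\sqrt j\le J_j/\sqrt L$, if there is one.

- If $j=k$, then $\mathcal R(\sqrt L)\le2J_k/\sqrt L$. Take $\rho=c_1\alpha J_k/\sqrt L$.
- If $j>k$, then $\mathcal R(\sqrt L)\le2\epsilon/\sqrt{j-1}\le3\epsilon/\sqrt j$. Take $\rho=c_1\alpha\epsilon/\sqrt j$.

In both cases (16) holds, and (15) proves the theorem.

If there is no such $j$, then $\mathcal R(\sqrt L)\le2\epsilon/\sqrt K$. The assumption on $m$ reads $m/K\le A\log(en/m)+A\log(m/K)$, which implies $m\le C_AK\log(en/m)$. The second published fact thus gives $v\in\ker H$ with $\|v\|_1\le\epsilon$ and $|v|=c_A\epsilon/\sqrt K\le R$. The point masses at $0$ and $v$ have the required properties. ∎

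*Proof of Corollary 3.1.* For part 1, take $L=\log D$ in Theorem 3.4. The two laws of the dataset are within $1/4$ in total variation. Under one of them, any estimator is at distance at least $W_1(q_0,q_1)/2$ from the truth with probability at least $3/8$.

For part 2, the variable $\mathbb E_{q_f}[\tau(f)\mid g]$ has mean at most $\epsilon$ and variance at most $nR^2$. By Chebyshev's inequality, the true model is infeasible with probability at most $nR^2\log D/(\sigma^2D)$. This is at most $D^{-1/20}$, since (12) implies $\log n\le Cm$. When the true model is feasible, the trained model has $\Delta\le1/D$. Apply Theorem 3.3 with $L=\log(D/2)$. The enlarged tolerance at most doubles $\mathcal R$.

For the last claim, take $q_0,q_1$ from Theorem 3.4 with $\epsilon/2$ in place of $\epsilon$. Let $q_f=q_0$, and let $p_\theta=(q_0+q_1)/2$ with its exact posterior. This model is feasible because $q_g\le2\psi_\theta$. Moreover,

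$$
\Delta=D_{\rm KL}(q_g\|\psi_\theta)\le\int\frac{(\psi_{q_0}-\psi_{q_1})^2}{2(\psi_{q_0}+\psi_{q_1})}\le\mathrm{TV}(\psi_{q_0},\psi_{q_1})\le e^{-L},
$$

while $W_1(p_\theta,q_f)=W_1(q_0,q_1)/2$. ∎

**Remark.** A standard argument shows that exponentially many samples are needed even for clean data. Form $N'=\lfloor N/2\rfloor$ disjoint pairs from $R\mathcal V$, with $j=k$, and let $q_f$ be uniform on one randomly chosen point from each pair. If $D\le N'/2$, at least half of the pairs are unobserved. Two independent posterior draws of $q_f$ then differ on at least $N'/4$ pairs on average, so their mean distance is at least $R/8$. Every estimator therefore has worst-case mean error at least $R/16$.
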